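# PERFECT CENTERS: WHEN RADIAL CORRECTION RESTORES CONSTRAINED OPTIMALITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality-Aware (OA) projection mixes a radial map into an orthogonal projection layer, so that gradient descent can leave spurious stationary points. Its KKT guarantee presupposes that the raw iterates converge. We ask on which polytopes, and with which anchor, the method succeeds from every initialization. Outside finitely many hyperplanes of anchors, we give an exact answer: the anchor must be a *perfect center*, meaning that its perpendicular to every face lands inside that face. If some perpendicular misses its face, there is a linear program on which OA projection stays suboptimal forever from an open set of initializations, for every admissible contraction function and schedule. At a perfect center, an explicit contraction function minimizes every continuously differentiable convex loss from every initialization. This holds for the discrete output-space algorithm without boundedness or strict complementarity assumptions. Boxes and simplices have perfect centers, whereas Birkhoff polytopes of order at least five have traps for every anchor.

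## 1 Introduction

An orthogonal projection layer enforces constraints exactly, but it transmits no gradient normal to the active face. OA projection (Anonymous, 2026) supplies that gradient by blending in the Soft-Radial (SR) map of Schneider & Kuhn (2026), which contracts rays toward an interior anchor. Its analysis shows that *if* the raw iterates converge to a stationary point satisfying strict complementarity and an alignment condition, then the limiting decision is a KKT point.

The two branches, however, assign different boundary points to the same raw vector. The radial branch improves the point where the ray leaves the feasible set, while the deployed decision is the nearest feasible point. The first can be optimal when the second is not. The correction then drives the raw vector outward, where the existing guarantee does not apply. This suggests our question: **for which polytopes and anchors does the radial correction always lead to an optimal decision?**

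Our contributions are the following.

- We characterize when the blended map is a homeomorphism onto the feasible interior. The same condition characterizes when alignment holds everywhere (Theorem 3).
- We show that every violation of this condition creates an open set of permanently trapped initializations for a linear program (Theorem 4).
- Under the strict form of the condition, we prove global KKT convergence with no hypothesis on the trajectory (Theorem 6). This gives an exact dichotomy for almost every anchor (Corollary 7).
- We apply the criterion to standard and random polytopes, and show that a non-radial correction works on every polytope.

## 2 Related work

**Training through constraint layers.** Schneider & Kuhn (2026) prove that the SR map is a homeomorphism onto the feasible interior for every anchor. Yang et al. (2026) prove that bounded training iterates through a polyhedral projection approach stationary points of the surrogate loss. The closest result to ours is the conditional KKT theorem of Anonymous (2026, Theorem 6). We determine when its conclusion can be obtained unconditionally.

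**Perfectly centered polytopes.** These polytopes arise in the study of antiprisms and Minkowski sums (Broadie, 1985; Fukuda & Weibel, 2007; Dobbins, 2017). That literature describes how their faces meet their normal cones, which includes Lemma 10(i) below. González-Sanz et al. (2024) show that the closed version of the condition characterizes monotone paths in quadratically regularized linear programs. The equivalence of (a) and (b) in Theorem 3 is theirs.

**Nonsmooth gradient methods.** We borrow limiting curves from stochastic approximation (Benaïm et al., 2005; Davis et al., 2020) and Moreau envelopes as potentials from Davis & Drusvyatskiy (2019). Their convergence theorems do not settle our question, because the OA iterates may be unbounded and the correction disappears from the limiting dynamics.

## 3 Radial Correction and Perfect Centers

### 3.1 Problem statement: spurious decisions at infinity

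We work in the affine hull of a bounded polytope $C$ and put the anchor at the origin. Write
$$C=\{y\in\mathbb R^d:\langle a,y\rangle\le1\ \text{ for all }a\in A\},$$
with one vector $a$ for each facet $E_a$. Let $C^\circ=\operatorname{conv}A$, $r=\operatorname{dist}(0,\partial C)$ and $R=\max_{y\in C}\|y\|$. Define
$$G(u)=\max_{a\in A}\langle a,u\rangle,\qquad m(u)=\max\{1,G(u)\},\qquad q(u)=u/m(u).$$
We call $a$ *active* at $u$ if it attains $G(u)$.

Faces are nonempty. A face $F$ has direction space $T_F$, orthogonal projector $P_F$ onto $T_F$, and normal cone $N(F)$. The smallest face containing $y$ is $F(y)$, and $N(y)=N(F(y))$. The nearest-point map onto $C$ is $\Pi$.

A *contraction function* is a $C^1$ map $\rho:[0,\infty)\to(0,1)$ with $\rho'>0$, $\rho(t)\to1$ and $\sup_t t\rho'(t)<\infty$. The last requirement is ours. The rational, exponential and hyperbolic families used for SR and OA projection all satisfy it. The OA map is
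$$p_\alpha(u)=(1-\alpha)\Pi u+\alpha\rho(\|u\|^2)q(u).$$

We study the output-space OA iteration for a loss $\ell\in C^1(\mathbb R^d)$. Abbreviate
$$y_k=\Pi u_k,\quad P_k=P_{F(y_k)},\quad m_k=m(u_k),\quad q_k=q(u_k),\quad g_k=\nabla\ell(p_{\alpha_k}(u_k)).$$
Backpropagation with step size $\gamma_k>0$ gives
$$u_{k+1}=u_k-\gamma_k(1-\alpha_k)P_kg_k-\beta_kh_k,\tag{1}$$
where
$$h_k=g_k-\langle g_k,q_k\rangle a_k+\kappa_k\langle g_k,u_k\rangle u_k,\qquad
\beta_k=\frac{\gamma_k\alpha_k\rho(\|u_k\|^2)}{m_k},\qquad
\kappa_k=\frac{2\rho'(\|u_k\|^2)}{\rho(\|u_k\|^2)}.$$
Any selection $a_k\in\partial m(u_k)\subseteq C^\circ$ is allowed. The weights are $\alpha_0=1$ and
$$\alpha_k=\eta_k\,\psi(\operatorname{res}(y_{k-1})),\qquad \operatorname{res}(y)=\operatorname{dist}(-\nabla\ell(y),N(y)).\tag{2}$$
Here $\eta_k\in[0,1]$, and $\psi:[0,\infty)\to[0,1]$ is nondecreasing and vanishes only at zero.

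**Example 1 (Trapped at the worst decision).** Let
$$C=\{(s,t):|t|\le1,\ |s+t|\le3\},\qquad \ell(s,t)=-t,\qquad U=\{(s,t):t+5<s<2t\}.$$
Every point of $U$ projects to the vertex $(4,-1)$, which *maximizes* $\ell$ over $C$. Its ray leaves $C$ through the optimal edge $t=1$. Hence $P_k=0$ and $g_k=-a_k$ on $U$, so (1) multiplies $u_k$ by a scalar of size at least one. Such scalings preserve $U$, and the decision stays at $(4,-1)$ forever.

Strict complementarity and alignment hold at every one of these iterates. The trap also persists under linear probing when all training outputs start in $U$ and the features have nonnegative inner products. Each step then adds nonnegative multiples of points of $U$ to each output.

### 3.2 Perfect centers

**Definition 2 (Perfect center).** Let $o_F$ be the orthogonal projection of the anchor onto $\operatorname{aff}F$. An interior anchor is a *perfect center* if $o_F\in\operatorname{ri}F$ for every face $F$. It is a *weak perfect center* if $o_F\in F$ for every face $F$.

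Anchors that satisfy only the weak condition lie in finitely many hyperplanes, because $o_F$ is a surjective affine function of the anchor with values in $\operatorname{aff}F$.

**Theorem 3 (Geometry of the blended map).** *Fix a contraction function and $\alpha\in(0,1)$. The following are equivalent.*

- *(a) The anchor is a weak perfect center.*
- *(b) If $x$ lies in a proper face $E$, then $\Pi(tx)\in E$ for all $t\ge1$.*
- *(c) The alignment condition $N(q(u))\subseteq T_{F(\Pi u)}^\perp$ holds for every $u$.*
- *(d) For every proper face $F$ and $n\in N(F)$, some $a\in A$ active at $n$ has $F\subseteq E_a$.*
- *(e) The map $p_\alpha$ is a homeomorphism from $\mathbb R^d$ onto $\operatorname{int}C$.*

Thus blending preserves the homeomorphism property of the SR map exactly at weak perfect centers. Appendix A contains the proof.

## 4 Theoretical Analysis

We first show that a failure of centering always produces a trap, and then prove global convergence at perfect centers.

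### 4.1 Traps without a perfect center

**Theorem 4 (Unavoidable traps).** *Suppose the anchor is not a weak perfect center. Then there are a linear loss $\ell$ and a number $\Delta>0$, depending only on $C$ and the anchor, with the following property. For every contraction function and every square-summable step sequence, there is a nonempty open set $U$ such that*
$$\ell(y_k)\ge\min_C\ell+\Delta\qquad\text{for all }k,$$
*whenever $u_0\in U$ and whatever weights $\alpha_k\in[0,1]$ are used in (1).*

Since the weights are arbitrary, no redesign of the residual feedback removes the obstruction. When centering fails at a vertex, the trap can also be robust to changes of the loss.

**Proposition 5 (Robust traps).** *Let $x\ne z$ be vertices such that $z$ uniquely maximizes $\langle x,\cdot\rangle$ over $C$. Suppose $-\nabla\ell(y)\in N(x)$ for all $y\in C$. For every contraction function and square-summable step sequence, a nonempty open set of initializations has $y_k=z$ for all $k$ and all weights.*

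This covers every linear program solved at $x$. Both results are proved in Appendix B.

### 4.2 Global convergence to KKT points

**Assumption 1 (Schedules).** $\sum_k\gamma_k^2<\infty$, $\eta_k\to0$ and $\sum_k\gamma_k\eta_k=\infty$.

**Assumption 2 (Loss).** Both $\ell$ and $\nabla\ell$ take finitely many values on
$$Z=\{y\in C:P_{F(y)}\nabla\ell(y)=0\}.$$

**Assumption 3 (Contraction).** Both of the following hold.

- (T) Either $\inf_{t\ge1}t^{3/2}\rho'(t)>0$, or $\ell$ is linear.
- (S) Either $8r^2\rho'(t)>\rho(t)$ on $[r^2,R^2]$, or $(I-P_F)C\subseteq C$ for every face $F$.

Assumption 1 collects the schedule conditions of Anonymous (2026). Assumption 2 holds for nonconvex losses with finite $Z$. It also holds for every convex loss: points of $Z\cap\operatorname{ri}F$ minimize $\ell$ on $\operatorname{aff}F$, so they share one value and one gradient. Assumption 3 holds on every polytope and for every loss with
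$$\rho(t)=\exp\Big(-\frac{R^3}{r^2\sqrt{R^2+t}}\Big).\tag{3}$$

**Theorem 6 (Global KKT consistency).** *Suppose the anchor is a perfect center and Assumptions 1–3 hold. For every $u_0$, every cluster point $y$ of the decisions generated by (1)–(2) satisfies $0\in\nabla\ell(y)+N(y)$. If $\ell$ is convex, then $\ell(y_k)\to\min_C\ell$.*

The proof, in Appendix C, uses the linearized loss at the *radial* point $q_k$ as a potential. At a perfect center and away from $C$, the orthogonal branch moves parallel to every nearby kink of $G$. It therefore cannot undo the progress of the radial branch, however much larger its steps are.

**Corollary 7 (Dichotomy).** *For every polytope and every interior anchor outside a finite union of hyperplanes, the following are equivalent.*

1. *The anchor is a perfect center.*
2. *For some contraction function, OA projection minimizes every convex $C^1$ loss from every initialization, under every schedule satisfying Assumption 1.*
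3. *For some contraction function and some such schedule, it minimizes every linear loss from almost every initialization.*

*Proof.* Theorem 6 with (3) gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. By Theorem 4, statement 3 forces a weak perfect center. Outside the hyperplanes of Section 3.2, such a center is perfect. □

### 4.3 A correction for arbitrary polytopes

The obstruction comes from the radial geometry. It disappears if the SR Jacobian is replaced by the identity, as in straight-through estimation (Bengio et al., 2013). The resulting backward pass is a surrogate for the derivative of the forward pass.

**Proposition 8 (Identity correction).** *On any polytope, under Assumptions 1–2 and with weights (2), the conclusion of Theorem 6 holds for*
$$u_{k+1}=u_k-\gamma_k\big[(1-\alpha_k)P_k+\alpha_kI\big]\nabla\ell(y_k).$$

## 5 Examples

We now apply the criterion to concrete feasible sets, with proofs in Appendix D.

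**Proposition 9 (Standard and random polytopes).**

1. *Every interior point of a box is a perfect center. So is the centroid of a probability simplex, a uniformly capped simplex, a permutahedron or an $\ell_1$ ball. In all these cases, (S) holds for every $\rho$.*
2. *The polytope of doubly stochastic $n\times n$ matrices has no weak perfect center for $n\ge5$.*
3. *Some polygon has no weak perfect center for any inner product on the plane.*
4. *Let $C=\{y:|\langle a_i,y\rangle|\le1,\ i\le n\}$ be anchored at zero, with independent standard Gaussian $a_i\in\mathbb R^d$ and $n\ge d\ge2$. The expected number of vertices $x$ for which no $z$ as in Proposition 5 exists is at most $d\,2^{1-d}$ times the expected number of vertices.*

On the sets in part 1, the original contraction families therefore solve every linear program from every initialization. Part 3 shows that linear preconditioning cannot always help. Part 4 shows that traps are typical among the vertices of high-dimensional Gaussian polytopes.

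## 6 Conclusion

For almost every anchor, OA projection can be made globally consistent in output space exactly when the anchor is a perfect center. Otherwise its correction can preserve a suboptimal decision forever.

We have not decided convergence at anchors that are only weakly perfect. We also do not know whether Assumption 3 is necessary. In particular, the original contraction families meet (T) only for linear losses. Extending Theorem 6 to parameterized models remains open.

## A Analysis of the Blended Map

We use three elementary facts.

- **(F1)** If a curve $z$ in $C$ is differentiable at an interior time $t$, then $\dot z(t)\in T_{F(z(t))}$. Indeed, every constraint tight at $z(t)$ is maximized at time $t$.
- **(F2)** The point $\Pi(tx)$ maximizes $\langle x,y\rangle-\|y\|^2/(2t)$ over $C$. As $t\to\infty$, it converges to the minimum-norm maximizer of $\langle x,\cdot\rangle$.
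- **(F3)** The function $\frac12\operatorname{dist}(u,C)^2$ has the 1-Lipschitz gradient $u-\Pi u$.

### A.1 Proof of Theorem 3

**(a) ⇒ (b).** González-Sanz et al. (2024, Theorem 3.2) prove the following. Suppose the minimum-norm point of a polytope is relatively interior and every face contains the minimum-norm point of its affine hull. Then no path $t\mapsto\Pi(tx)$, $t\ge0$, leaves a face it has entered. Apply this from $t=1$.

**(b) ⇒ (a).** Let $x$ be the minimum-norm point of a proper face $F$. Then $\langle x,\cdot\rangle\ge\|x\|^2$ on $F$, with equality on $F(x)$. By (b) and (F2), $F(x)$ contains a maximizer of $\langle x,\cdot\rangle$ over $C$. Equality therefore holds throughout $F$, so $x=o_F$.

**(b) ⇔ (c).** Condition (c) is trivial for $u\in C$. For $u\notin C$, (b) says that every facet containing $q(u)$ contains $F(\Pi u)$, which gives (c). Conversely, let $x\in E_a$. By (c) and (F1), the Lipschitz function $t\mapsto\langle a,\Pi(tx)\rangle$ has zero derivative almost everywhere on $[1,\infty)$. It stays equal to one, which gives (b).

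**(b) ⇒ (d).** The case $n=0$ is trivial. Otherwise take $y\in\operatorname{ri}F$. Some $a$ is active at $y+tn$ for arbitrarily large $t$, and hence at $n$. Since $\Pi(y+tn)=y$, (b) gives $y\in E_a$, so $F\subseteq E_a$.

**(d) ⇒ (b).** Let $u\notin C$, $y=\Pi u$ and $n=u-y$. Condition (d) gives $G(u)\ge1+G(n)$. For every $a$ active at $u$, we also have $G(u)\le\langle a,y\rangle+G(n)$. Therefore
$$G(u)=1+G(n),\qquad \langle a,y\rangle=1\quad\text{for all }a\in\partial G(u).\tag{4}$$
The second identity gives (b).

**(e) ⇒ (d).** Suppose (d) fails at $(F,n)$, and take $y\in\operatorname{ri}F$. As $t\to\infty$,
$$p_\alpha(y+tn)\to(1-\alpha)y+\alpha n/G(n).$$
No facet contains both $y$ and $n/G(n)$, so the limit is interior. A homeomorphism onto $\operatorname{int}C$ cannot behave this way on an unbounded ray.

**(b) ⇒ (e).** Put $w(u)=1-\alpha+\alpha\rho(\|u\|^2)$, which increases strictly to one with $\|u\|$. For $u\notin C$, the points $\Pi u$ and $q(u)$ share a facet. Hence, for all $u$,
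$$G(p_\alpha(u))=w(u)\min\{1,G(u)\}<1.\tag{5}$$
Suppose $p_\alpha(u)=p_\alpha(u')$. There are three cases.

- If both points lie in $C$, then $w(u)u=w(u')u'$, so $u=u'$.
- If $u\in C$ and $u'\notin C$, then (5) gives $\|u\|\ge\|u'\|$. This leads to the contradiction $\|p_\alpha(u')\|<w(u')\|u'\|\le\|p_\alpha(u)\|$.
- If both lie outside $C$, then (5) gives $\|u\|=\|u'\|$. Write their SR images as $\lambda u$ and $\lambda'u'$ with $\lambda,\lambda'>0$. Monotonicity of $\Pi$ gives $0\ge\langle\lambda u-\lambda'u',u-u'\rangle=\frac{\lambda+\lambda'}2\|u-u'\|^2$.

Thus $p_\alpha$ is injective, and it is open by invariance of domain. By (5), a sequence whose images converge in $\operatorname{int}C$ is bounded. The image is therefore also closed in $\operatorname{int}C$, so it equals $\operatorname{int}C$. □

### A.2 Uniform alignment at a perfect center

**Lemma 10 (Uniform alignment).** *Suppose the anchor is a perfect center, and let $E$ be a proper face.*

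- *(i) If $x\in E$, every maximizer of $\langle x,\cdot\rangle$ over $C$ lies in $E$.*
- *(ii) There is $\sigma>0$ such that, if $u\notin C$ and $\|u'-u\|\le\sigma(m(u)-1)$, then $u'\notin C$ and $P_{F(\Pi u)}a=0$ for all $a\in\partial G(u')$.*
- *(iii) If $\operatorname{dist}(q(u_j),E)\to0$, then $\operatorname{dist}(\Pi u_j,E)\to0$.*

*Proof.* (i) Let $H$ be the face of maximizers. Theorem 3(b) and (F2) give $o_H\in E$. Since $o_H\in\operatorname{ri}H$, we get $H\subseteq E$.

(ii) If $F\not\subseteq E_a$, then by (i) the vector $a$ is inactive at every nonzero $n\in N(F)$. Compactness gives one $\sigma_0\in(0,1)$ such that $\langle a,n\rangle\le(1-\sigma_0)G(n)$ for all such $F$, $a$ and $n$. For $F=F(\Pi u)$, identity (4) yields
$$\langle a,u\rangle\le G(u)-\sigma_0(G(u)-1).$$
Both $G$ and $\langle a,\cdot\rangle$ are $1/r$-Lipschitz. With $\sigma=\sigma_0r/3$, it follows that $G(u')>1$ and that every facet active at $u'$ contains $F$.

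(iii) Pass to a subsequence with $q(u_j)\to x\in E$, $\Pi u_j\to y$ and $m(u_j)\to t\in[1,\infty]$. If $t<\infty$, then $y=\Pi(tx)\in E$. If $t=\infty$, divide the normal vectors $u_j-\Pi u_j$ by $m(u_j)$ to obtain $x\in N(y)$, and apply (i). □

## B Proofs of the Trapping Results

From now on, $L$ denotes constants depending only on $C$, $\rho$ and $\ell$. We have $\kappa_k\|u_k\|^2\le L$, and therefore
$$\|h_k\|\le L,\qquad \|u_{k+1}-u_k\|\le L\gamma_k.$$
Write $\Gamma=\sum_k\gamma_k^2$.

### B.1 Proof of Theorem 4

**The loss.** Choose a face $H$ of smallest dimension at which Theorem 3(d) fails, and put $V=T_H^\perp$. The failing normals are described by
$$G(n)>\max\{\langle a,n\rangle:H\subseteq E_a\}.$$
They form a nonempty relatively open subset of $N(H)$, which has full dimension in $V$. We can thus choose a failing $x\in\operatorname{ri}N(H)$ with $G(x)=1$ at which $G|_V$ is differentiable. Let $b\in V$ be its gradient, and let $A_x$ be the set of vectors active at $x$. Then
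$$P_Va=b\quad\text{for all }a\in A_x,\qquad \langle b,x\rangle=1.$$
Define
$$\ell(y)=-\langle b,y\rangle,\qquad \Delta=1-\langle b,o_H\rangle,\qquad \phi(v)=\max_{a\in A_x}\langle a,v\rangle\quad(v\in T_H).$$
We claim that, for some $\sigma_1>0$,
$$\Delta>0,\qquad o_H\in\operatorname{ri}H,\qquad \phi(v)\ge\sigma_1\|v\|.\tag{6}$$

If $H$ is a vertex, then $A_x=\{b\}$ and $H\not\subseteq E_b$, which proves (6).

Otherwise, let $E$ range over the facets of $H$. Since $x\in N(E)$, minimality provides $a_E\in A_x$ whose facet contains $E$. That facet does not contain $H$, so $a_E$ defines $E$ within $H$. Consequently,
$$H-o_H=\{v\in T_H:\langle a_E,v\rangle\le\Delta\text{ for all }E\}.$$
This set is bounded, so $\max_E\langle a_E,v\rangle>0$ for every $v\ne0$. It has more than one point, so $\Delta>0$. This proves (6).

On $H$, the loss equals $\ell(x)+\Delta$. It remains to keep the decisions in $H$.

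**The trapping region.** Decompose $u=w+v$ with $w\in V$ and $v\in T_H$. Let $\Omega$ be defined by
$$\|v\|\le\varepsilon,\qquad \|w\|\ge M,\qquad \Big\|\frac w{\|w\|}-\frac x{\|x\|}\Big\|\le\varepsilon.$$
Choose $\varepsilon$ small and then $M$ large. On $\Omega$, we have $o_H+v\in\operatorname{ri}H$ and $w-o_H\in N(H)$. Thus $\Pi u=o_H+v$, and the orthogonal term of (1) vanishes.

Every vector active on $\Omega$ belongs to $A_x$. Dropping the iteration index, we obtain
$$m=\langle b,w\rangle+\phi(v),\qquad a=b+\zeta,\qquad \zeta\in T_H,\qquad \langle\zeta,v\rangle=\phi(v).$$
Set $\mu=\langle b,w\rangle/m\in[\frac12,1]$ and $\nu=\beta\kappa\mu m$. Then $0\le\nu\le L\beta/M$ and $\beta\le L\gamma/M$. The update is
$$w^+=(1+\nu)w+\frac{\beta\phi(v)}m\,b,\qquad v^+=(1+\nu)v-\beta\mu\zeta.$$
By (6), for large $M$,
$$\|v^+\|^2\le\|v\|^2+2\nu\|v\|^2-\beta\phi(v)+L\beta^2\le\|v\|^2-\tfrac12\beta\phi(v)+L\beta^2.$$
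As long as $u_0,\dots,u_{k-1}\in\Omega$, summation gives
$$\|v_k\|^2+\tfrac12\sum_{j<k}\beta_j\phi(v_j)\le\|v_0\|^2+L\Gamma/M^2.\tag{7}$$

Since $\langle b,w\rangle>0$, the norm of $w$ never decreases. Its direction changes by at most $L\beta\phi(v)/M^2$ per step. By (7), the total change is at most $L(\varepsilon^2+\Gamma)/M^2$.

Let $U$ be defined like $\Omega$, with $\varepsilon/2$ in place of $\varepsilon$ and with strict inequalities. For large $M$, induction shows that every trajectory starting in $U$ stays in $\Omega$. □

### B.2 Proof of Proposition 5

Consider the region $\|u\|\ge M$, $\cos\angle(u,x)\ge1-\varepsilon$. Since $x\in\operatorname{int}N(z)$, for small $\varepsilon$ and large $M$ its points satisfy $\Pi u=z$ and $\|q(u)-x\|\le r$.

Let $u_k$ lie in this region and put $Q=\langle g_k,q_k\rangle$. The vertex $x$ minimizes $\langle g_k,\cdot\rangle$, so $\langle g_k,x\rangle\le-r\|g_k\|$ and $Q\le0$. The vector $e=g_k-Qa_k$ therefore satisfies
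$$\langle e,u_k\rangle=0,\qquad \langle e,x\rangle\le\langle g_k,x\rangle-Q\le0.$$
The update is $u_{k+1}=(1+\nu)u_k-\beta_ke$ with $\nu\ge0$. The norm does not decrease, and
$$\cos\angle(u_{k+1},x)\ge(1+L\gamma_k^2/M^2)^{-1/2}\cos\angle(u_k,x).$$
The product of these factors is at least $\exp(-L\Gamma/M^2)$. For large $M$, every trajectory with $\|u_0\|>M$ and $\cos\angle(u_0,x)>1-\varepsilon/2$ stays in the region. □

## C Proofs of Global Convergence

### C.1 Reduction to a limiting gradient

Both (1) and the iteration of Proposition 8 have the form
$$u_{k+1}=u_k-\gamma_k\big(P_k\nabla\ell(y_k)+o(1)\big).\tag{8}$$

**Lemma 11 (Limiting gradient).** *Under (8) and Assumptions 1–2, the cluster set $\mathcal Y$ of $(y_k)$ is a connected subset of $Z$, and $\nabla\ell(y_k)$ converges.*

*Proof.* Interpolate the points $y_k$ linearly at the times $\sum_{j<k}\gamma_j$. This gives a Lipschitz curve $Y:[0,\infty)\to C$. Let $z$ be a locally uniform limit of $Y(t_j+\cdot)$ with $t_j\to\infty$.

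Fix $t>0$ and put $F=F(z(t))$. If $y_k$ is near $z(t)$, then $F\subseteq F(y_k)$, so $P_FP_k=P_F$ and $P_Fu_k=P_Fy_k$. Applying $P_F$ to (8) and passing to the limit gives $P_F\dot z=-P_F\nabla\ell(z)$ near $t$. With (F1), this shows that almost everywhere
$$\tfrac d{dt}\ell(z)=-\|P_{F(z)}\nabla\ell(z)\|^2.$$
The norm on the right is lower semicontinuous in $z$. Hence $z(0)\notin Z$ implies $\ell(z(t))<\ell(z(0))$ for all $t>0$.

Suppose $\ell(Y(t))$ does not converge. Choose $v<v'$ strictly between its lower and upper limits, with $v\notin\ell(Z)$. There are arbitrarily late intervals on which it rises from $v$ to $v'$ without falling below $v$. Their lengths are bounded below. A limit curve taken at their left endpoints contradicts the strict decrease.

Thus $\ell(Y(t))$ converges, every limit curve has constant loss, and $\mathcal Y\subseteq Z$. The set $\mathcal Y$ is connected because $y_{k+1}-y_k\to0$. By Assumption 2, $\nabla\ell$ is constant on it. □

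Let $g$ be the limiting gradient, and let $V$ be the orthogonal complement of the sum of all $T_F$ with $P_Fg=0$. Then $g\in V$. The map $P_V$ is constant on each such face, and these faces cover $\mathcal Y$. By connectedness, $P_Vy_k$ converges to some $\bar y$. Define
$$c=\langle g,\bar y\rangle=\lim_k\langle g,y_k\rangle,\qquad c_-=\min_C\langle g,\cdot\rangle,\qquad c_+=\max_C\langle g,\cdot\rangle.$$

The desired KKT conclusion is $c=c_-$. **For the rest of Appendix C, suppose that $c>c_-$.** Then $g\ne0$ and $c_-<0<c_+$. For $x,y\in C$ we have
$$\langle\nabla\ell(y),y-x\rangle\le2R\operatorname{res}(y).$$
The residual is thus eventually bounded away from zero, which gives the first statement in
$$\sum_k\gamma_k\alpha_k=\infty,\qquad \langle g,P_kg_k\rangle\ge0\quad\text{for large }k.\tag{9}$$
The second holds because $g_k\to g$ and there are finitely many faces.

### C.2 Descent of the radial potential

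Assume the hypotheses of Theorem 6. Put $Q_k=\langle g,q_k\rangle$ and $n_k=u_k-y_k$. Nonexpansiveness of $\Pi$ gives
$$\|q_k-y_k\|\le\|q_k-u_k\|\le R(m_k-1).\tag{10}$$

**Lemma 12 (Descent over a window).** *For each compact interval $J\subset(c_-,c_+)$ there is $\varepsilon>0$ with the following property. Fix $\delta>0$ and then a sufficiently small $\tau>0$. For every sufficiently large $k$ with $m_k\ge1+\delta$ and $Q_k\in J$, there is $k'>k$ such that*
$$Q_{k'}\le Q_k-\varepsilon\tau,\qquad m_j\le(1+L\tau)m_k\quad(k\le j\le k').$$

*Proof.* Let $\varepsilon_0=\operatorname{dist}(J,\{c_-,c_+\})/R$. Then
$$\|g-va\|\ge\varepsilon_0\qquad(v\in J,\ a\in C^\circ).\tag{11}$$
To see this, pair $g-va$ with a maximizer of $\langle g,\cdot\rangle$ if $v\ge0$, and with a minimizer if $v<0$. Set $\varepsilon=\min\{1,\varepsilon_0^2/4\}$.

*The window.* Put $M=m_k$ and $v=Q_k$. Let $k'$ be the first index after $k$ at which
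$$\sum_{k\le j<k'}\beta_j\ge\tau M\qquad\text{or}\qquad Q_{k'}\le v-\tau.$$
If $j$ is large and $m_j\ge1+\delta/2$, Lemma 10(ii) applies along the whole segment $[u_j,u_{j+1}]$. Every subgradient of $G$ on that segment is orthogonal to $P_jg_j$. Together with (9), this gives
$$|m_{j+1}-m_j|\le L\beta_j,\qquad \langle g,u_{j+1}-u_j\rangle\le L\beta_j.$$
The $\beta_j$ in the window sum to at most $2\tau M$. By induction, for $k\le j\le k'$,
$$|m_j-M|\le L\tau M,\qquad m_j\ge1+\delta/2,\qquad Q_j\le v+L\tau.$$
In particular, $\beta_j\ge\gamma_j\alpha_j\rho(0)/(2M)$, so $k'$ is finite by (9). If the second stopping condition holds, we are done. Assume the first holds, and note that $|Q_j-v|\le L\tau$ for $k\le j<k'$.

*The potential.* Define $\Phi(u)=\langle g,u\rangle-vG(u)$, so that $\Phi(u_j)=m_j(Q_j-v)$. Put $\lambda=\tau^2M$.

If $v\ge0$, then $\Phi$ is concave. Take $W=\Phi$, $u_j'=u_j$ and $\xi_j=g-va_j$.

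If $v<0$, then $\Phi$ is convex. Take its Moreau envelope
$$W(u)=\min_{u'}\big\{\Phi(u')+\|u-u'\|^2/(2\lambda)\big\}.$$
Let $u_j'$ be the minimizer at $u_j$, and put $\xi_j=\nabla W(u_j)=(u_j-u_j')/\lambda$.

In both cases,
$$|W-\Phi|\le L\lambda,\qquad \|u_j'-u_j\|\le L\lambda,\qquad \xi_j\in g-v\,\partial G(u_j'),$$
and
$$W(u_{j+1})\le W(u_j)+\langle\xi_j,u_{j+1}-u_j\rangle+L\gamma_j^2/\lambda.\tag{12}$$
We also have
$$\langle\xi_j,g-va_j\rangle\ge\|\xi_j\|^2\ge\varepsilon_0^2.\tag{13}$$
For $v<0$, the first inequality is monotonicity of $\partial\Phi$ between $u_j$ and $u_j'$. The second is (11).

*The two branches.* For $\tau$ small in terms of $\delta$, Lemma 10(ii) applies to $u_j$ and $u_j'$. Hence
$$\langle\xi_j,P_jg_j\rangle=\langle g,P_jg_j\rangle\ge0.$$
For the radial branch, the first two terms of $h_j$ differ from $g-va_j$ by at most $L\tau$ when $k$ is large. Homogeneity gives $\langle\xi_j,u_j'\rangle=\Phi(u_j')$, so $|\langle\xi_j,u_j\rangle|\le L\tau M$. Also $\kappa_j|\langle g_j,u_j\rangle|\le L/M$. With (13), these estimates give
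$$\langle\xi_j,h_j\rangle\ge\varepsilon_0^2-L\tau.$$

Summing (12) and using $\Phi(u_k)=0$, we obtain
$$\Phi(u_{k'})\le L\tau^2M-(\varepsilon_0^2-L\tau)\tau M+\frac L{\tau^2}\sum_{j\ge k}\gamma_j^2\le-\tfrac12\varepsilon_0^2\tau M$$
for small $\tau$ and large $k$. Dividing by $m_{k'}\le2M$ completes the proof. □

**Lemma 13 (No exterior traps).** *Under the standing assumption $c>c_-$, we have $m_k\to1$.*

*Proof.* Let $v=\liminf_kQ_k$. Lemma 10(iii), applied to the face minimizing $\langle g,\cdot\rangle$, shows that $v>c_-$.

**Case 1: $v<c_+$.** Choose a compact interval $J\subset(c_-,c_+)$ with $v$ in its interior. Along any subsequence with $Q_k\to v$, we must have $m_k\to1$. Otherwise Lemma 12 would give arbitrarily late values a fixed distance below $v$. By (10), $v=c$.

Suppose $m_k>1+\delta_0$ infinitely often for some $\delta_0>0$, and fix a much smaller $\delta>0$. Since $m_{k+1}-m_k\to0$, there are arbitrarily late intervals $[k,l]$ with
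$$m_k\le1+2\delta,\qquad m_l>1+\delta_0,\qquad m_j\ge1+\delta\quad(k\le j\le l).$$
By (10), $Q_k\le v+L\delta$. Starting at $k$, apply Lemma 12 repeatedly until a window contains $l$. The starting values stay in $J$, because they decrease and remain above $v-o(1)$.

If $N$ windows are used, then $1+\delta_0\le(1+L\tau)^N(1+2\delta)$. At the end of the last window, the potential is therefore at most
$$v+L\delta-\varepsilon N\tau\le v+L\delta-\frac\varepsilon L\log\frac{1+\delta_0}{1+2\delta}.$$
Neither $\varepsilon$ nor $L$ depends on $\delta$. For small $\delta$, this bound is strictly below $v$, a contradiction.

**Case 2: $Q_k\to c_+$.** Lemma 10(iii) gives $c=c_+$, so $\langle g_k,q_k-y_k\rangle\to0$. For $u_k\notin C$, we have $P_kn_k=0$, and (4) gives
$$\langle n_k,h_k\rangle=\langle g_k,q_k-y_k\rangle+\kappa_k\langle g_k,u_k\rangle\langle n_k,u_k\rangle.\tag{14}$$
Fix $\delta>0$. When $k$ is large and $\|n_k\|\ge\delta$,
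$$\langle g_k,u_k\rangle\ge\frac{c_+}{2R}\|u_k\|,\qquad \langle n_k,u_k\rangle\ge\|n_k\|^2\ge\Big(\frac\delta{R+\delta}\Big)^2\|u_k\|^2.$$

We claim that $\kappa_k\|u_k\|^3$ is bounded away from zero at these indices. This is immediate under the first alternative in (T). Suppose instead that $\ell$ is linear. For large $k$ with $m_k\ge2$, let $x$ be a maximizer of $\langle g,\cdot\rangle$ nearest to $q_k$. Lemma 10(ii) applies to $u'=m_kx$, and $g/c_+\in\partial G(u')$. Thus $P_kg=0$. Since $\langle h_k,u_k\rangle\ge0$, we get $\|u_{k+1}\|^2\le\|u_k\|^2+L\gamma_k^2$ at all such indices. The iterates are therefore bounded, which proves the claim.

By (14) and (F3), there is $\varepsilon_\delta>0$ such that, for large $k$,
$$\|n_k\|\ge\delta\quad\Longrightarrow\quad\|n_{k+1}\|^2\le\|n_k\|^2-\varepsilon_\delta\beta_k+L\gamma_k^2.$$
If $\|n_k\|\ge\delta$ held for all large $k$, the iterates would be bounded. Then (9) would give $\sum_k\beta_k=\infty$, contradicting the displayed inequality. Hence $\|n_k\|<\delta$ infinitely often. The same inequality and square summability give $\limsup_k\|n_k\|\le\delta$. As $\delta$ is arbitrary, $m_k\to1$. □

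### C.3 Proof of Theorem 6

By Lemma 13, the iterates are bounded, $\sum_k\beta_k=\infty$, and $\kappa_k$ stays in a compact interval $[\kappa_-,\kappa_+]\subset(0,\infty)$. By (10),
$$P_Vh_k=g-cP_Va_k+\kappa_kc\,\bar y+o(1).$$
It suffices to find $\xi\in V$ with
$$\langle\xi,P_Fg\rangle>0\ \text{ whenever }P_Fg\ne0,\qquad \liminf_k\langle\xi,h_k\rangle>0.\tag{15}$$
Indeed, $P_F\xi=0$ for all remaining faces, so $\langle\xi,P_kg_k\rangle\ge0$ eventually. Then $\langle\xi,u_k\rangle\to-\infty$, contradicting boundedness.

**First alternative in (S).** Take $\xi=g$. We have
$$\langle g,h_k\rangle=\|g\|^2-c\langle g,a_k\rangle+\kappa_kc^2+o(1).$$
If $a_k=0$, this is at least $\|g\|^2+o(1)$. Otherwise $r\le\|u_k\|\le R+o(1)$, so eventually $\kappa_k\ge\bar\kappa$ for a constant $\bar\kappa>1/(4r^2)$. Using $\|a_k\|\le1/r$ and minimizing over $|c|$, we obtain the lower bound
$$\|g\|^2\Big(1-\frac1{4r^2\bar\kappa}\Big)+o(1).$$
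This proves (15).

**Second alternative in (S).** Let $K\subset V$ be the compact convex hull of the vectors
$$P_VP_Fg\quad(P_Fg\ne0)\qquad\text{and}\qquad g-cP_Va+\kappa c\,\bar y\quad(a\in C^\circ,\ \kappa\in[\kappa_-,\kappa_+]).$$
If $0\notin K$, the minimum-norm point of $K$ satisfies (15).

Suppose $0\in K$. Vectors of the first kind have positive inner product with $g$, so the second kind must receive positive weight. After rescaling,
$$P_V(I+S)g=c(P_Va-\kappa\bar y)\tag{16}$$
for some $a\in C^\circ$, some $\kappa>0$, and a nonnegative combination $S$ of face projectors.

The matrix $S_0=\sum_{F:P_Fg=0}P_F$ has kernel $V$. As $t\to\infty$, the matrices $B_t=(I+S+tS_0)^{-1}$ converge to a positive semidefinite matrix $B$. This limit inverts $P_V(I+S)P_V$ on $V$ and vanishes on $V^\perp$.

Each $B_t$ maps $C$ into itself. Indeed, if $x+\sum_Fs_FP_Fx=y$ with $s_F\ge0$, then
$$\Big(1+\sum_Fs_F\Big)x=y+\sum_Fs_F(I-P_F)x.$$
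By (S), $G((I-P_F)x)\le G(x)$, so sublinearity gives $G(x)\le G(y)$. It follows that $BC\subseteq C$.

Take $y\in\mathcal Y$. Equation (16) reads $g=cB(a-\kappa y)$, and in particular $c\ne0$. Pairing with $y$ gives
$$1=\langle a,By\rangle-\kappa\langle y,By\rangle\le1-\kappa\langle y,By\rangle.$$
Hence $\langle y,By\rangle=0$, so $By=0$ and the equality becomes $1=0$. Thus $0\notin K$.

Both alternatives contradict $c>c_-$, so every cluster point is a KKT point. For convex $\ell$, these are minimizers. □

### C.4 Proof of Proposition 8

Section C.1 applies with $g_k=\nabla\ell(y_k)$. Suppose $c>c_-$, and put $n_k=u_k-y_k$ and $t_k=\sum_{j<k}\gamma_j\alpha_j\to\infty$. By (9),
$$\langle-g,u_k\rangle\ge(\|g\|^2-o(1))\,t_k.\tag{17}$$
For large $k$, the cone $N(y_k)$ does not contain $-g$. There are finitely many normal cones, so some $\omega\in(0,\|g\|)$ satisfies $\langle-g_k,n_k\rangle\le\omega\|n_k\|$ eventually. By (F3),
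$$\|n_{k+1}\|^2\le\|n_k\|^2+2\gamma_k\alpha_k\omega\|n_k\|+L\gamma_k^2.$$
The quantity $D_k=(\|n_k\|^2+L\sum_{j\ge k}\gamma_j^2)^{1/2}$ therefore obeys $D_{k+1}\le D_k+\gamma_k\alpha_k\omega$. Hence $\|u_k\|\le\omega t_k+O(1)$, which contradicts (17). □

## D Proof of Proposition 9

**Part 1.** For a box, $I-P_F$ resets some coordinates to those of the anchor, and both claims follow.

Each of the other sets is invariant under the reflection through its centroid that reverses any given edge direction. These directions are $e_i-e_j$, or $e_i\pm e_j$ for the $\ell_1$ ball. The reflections belonging to the edges of a face $F$ generate a finite group. This group preserves $C$ and $\operatorname{aff}F$, and its fixed space is $T_F^\perp$. Its average is therefore $I-P_F$, which maps $C$ into $C$ and $\operatorname{ri}F$ into $\operatorname{ri}F$. Finally, $(I-P_F)F=\{o_F\}$.

**Part 2.** The weak perfect centers form a convex set invariant under the isometries of $C$. If one existed, averaging over row and column permutations would make the uniform matrix a weak perfect center. That matrix is the projection of the zero matrix onto $\operatorname{aff}C$, so the two have the same projection onto each $\operatorname{aff}F$. For $n\ge5$, some face does not contain this projection (González-Sanz et al., 2024, Theorems 3.2 and 4.4).

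**Part 3.** We use a symmetric dodecagon, as does Dobbins (2017, Lemma 3.6) for a related statement about strict centering. Let $C$ be the convex hull of $x=(7,2)$, $z=(6,6)$ and their images under the eight signed coordinate permutations $S$.

Suppose there is a weak perfect center for the inner product with matrix $M\succ0$. By central symmetry and convexity, the origin is one. Theorem 3(b) at the vertex $Sx$ gives $\langle Sx,MS(z-x)\rangle\le0$. The average of $S^\top MS$ is a positive multiple of the identity, so $\langle x,z-x\rangle\le0$. But $\langle x,z-x\rangle=1$.

**Part 4.** Almost surely, every vertex $x$ is determined by exactly $d$ signed constraints. Also almost surely, $x$ lies in the span of no $d-1$ of the $a_i$. Indeed, each such membership is a polynomial condition, and it fails when both the defining vectors and the spanning vectors are distinct standard basis vectors. No edge is then orthogonal to $x$, so $\langle x,\cdot\rangle$ has a unique maximizer. It remains to count vertices with $x\in N(x)$.

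By symmetry, consider the solution $x$ of $\langle a_i,x\rangle=1$ for $i\le d$. Given $a_1,\dots,a_d$, the probability that $x$ is a vertex depends only on $H=\operatorname{aff}(a_1,\dots,a_d)$. When it is a vertex, $x\in N(x)$ holds exactly if the simplex with vertices $z_i=a_i-x/\|x\|^2$ contains zero.

By the affine Blaschke–Petkantschin formula (Schneider & Weil, 2008, Theorem 7.2.7), the law of $(z_i)$ given $H$ is that of $d$ independent standard Gaussians in $\mathbb R^{d-1}$, reweighted by the volume of their simplex.

Following Wendel (1962), we average over sign changes $z_i\mapsto s_iz_i$. Let $\lambda_i$ be the signed maximal minors of $(z_1,\dots,z_d)$, so that $\sum_i\lambda_iz_i=0$. The signed simplex has volume $|\sum_is_i\lambda_i|/(d-1)!$. It contains zero for exactly the two sign vectors that give all $s_i\lambda_i$ the same sign. The share of the averaged volume carried by these two is
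$$\frac{2^{1-d}\sum_i|\lambda_i|}{\mathbb E_s|\sum_is_i\lambda_i|}\le\frac{2^{1-d}\sum_i|\lambda_i|}{\max_i|\lambda_i|}\le d\,2^{1-d}.$$
Integrating, and then summing over all choices of $d$ signed constraints, proves the claim. □
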